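\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\ALCI}{\ensuremath{\mathcal{ALCI}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\On}{\mathcal{O}}
\newcommand{\ind}{\mathsf{ind}}
\newcommand{\lev}{\mathsf{lev}}
\newcommand{\pos}{\mathsf{pos}}

\title{Fitting Acyclic \ALC{} Terminologies to ABox and Conjunctive Query Examples Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Funk, Grosser, and Lutz showed how to decide whether a collection of positive and negative ABox-query examples admits a fitting \ALC- or \ALCI-ontology. We ask whether their algorithms can be improved to deliver an acyclic terminology, that is, a set of non-recursive concept definitions, whenever one fits. For conjunctive queries (CQs) this is impossible: the existence of a fitting acyclic terminology is undecidable. This holds even if all examples are positive, every ABox has at most two individuals, and every query has at most two atoms and one quantified variable. It also holds for every concept language between \ALC{} and constant-free first-order logic. For atomic queries and for CQs without quantified variables, in contrast, we characterize the existence of a fitting acyclic \ALC- or \ALCI-terminology and show that it is \textsc{coNP}-complete.
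\end{abstract}

\section{Introduction}

Constructing a formal specification from examples of its intended behavior is a recurring theme in program synthesis, machine learning, and databases. Funk, Grosser, and Lutz~\cite{FGL} brought this theme to ontology-mediated querying. Their examples are pairs $(\A,q)$ of an ABox and a Boolean query, and an ontology fits if, together with $\A$, it entails $q$ in the positive examples but not in the negative ones. For the description logics (DLs) \ALC{} and \ALCI, they prove that fitting existence is \textsc{coNP}-complete for atomic queries (AQs) and full conjunctive queries, and \textsc{2ExpTime}-complete for conjunctive queries (CQs) and their unions (UCQs).

The ontologies constructed in~\cite{FGL} rely on general concept inclusions. They partition the domain into fresh concept names and prescribe which role edges may run between the parts. An engineer who wants to add a small piece to an ontology may well prefer an \emph{acyclic terminology}, a list of non-recursive definitions $A\equiv C$. Such definitions can be read one at a time and eliminated by unfolding, and they put no constraints on the roles and the undefined concept names. They also make reasoning easier: concept satisfiability in \ALC{} drops from \textsc{ExpTime} to \textsc{PSpace}~\cite{BHLS}. It is thus natural to ask for fitting algorithms that return an acyclic terminology whenever there is one.

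In this article, we determine how far this is possible, for both DLs and all kinds of examples studied in~\cite{FGL}. All entries in the following table are completeness results and hold for both \ALC{} and \ALCI.
\begin{center}
\begin{tabular}{l|l|l}
examples & ontologies~\cite{FGL} & acyclic terminologies\\\hline
consistency, AQs, full CQs & \textsc{coNP} & \textsc{coNP}\\
CQs, UCQs & \textsc{2ExpTime} & r.e.\ (undecidable)
\end{tabular}
\end{center}

Our main result is the undecidability. It needs only queries of the forms $A(a)$, $\exists x\,r(a,x)$, and $\exists x\,(r(a,x)\wedge A(x))$, and only ABoxes with at most two individuals. It needs no negative examples, a case in which unrestricted ontology fitting is trivial. Stronger definitions do not help, as the result holds for every concept language between \ALC{} and constant-free first-order logic. We also show that there is no computable bound on the size of fitting terminologies.

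The proof is by reduction from the word problem for groups. An acyclic terminology inspects only a bounded neighborhood of each element, but it must comply with the positive examples on every role structure. We design examples that force it to label a grid so that the labels contract a given loop in a simplicial complex. Conversely, a contraction gives a terminology that works on all role structures, because distances to marked elements map each of them into a grid.

Without quantified variables, a single distance suffices. This leads to a characterization in terms of cones over the negative examples, and we prove that cones of polynomial height are enough. Unlike for general ontologies, \ALC{} and \ALCI{} differ in fitting power already for AQs.

The longer proofs are in the appendix.

\paragraph{Related Work.}
Grosser and Lutz~\cite{GL} study ABox-query examples for Horn DLs, and Hosemann et al.~\cite{HJLR} use interpretations as examples. Both fit general ontologies. Closest to our lower bound is unification~\cite{BN}, which asks for acyclic definitions that make two concepts equivalent. Wolter and Zakharyaschev~\cite{WZ} proved it undecidable for \ALC{} with nominals or the universal role, and a recent preprint of Pawlowski~\cite{Paw} does so for the modal logic $\mathbf K$, hence for \ALC.

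The latter result yields the case of \ALC{} and UCQs: introduce a concept name for every subconcept and describe its meaning by examples. This translation expresses negation by disjunctive queries $X(a)\vee\overline X(a)$. In~\cite{FGL}, such disjunctions are simulated with CQs by first generating auxiliary successors, but an acyclic terminology cannot add elements to a given role structure. Our reduction needs no disjunctive queries and applies to all of the languages mentioned above at once. It does not use~\cite{Paw}.

From~\cite{FGL}, we borrow completions, the description of homomorphisms by fresh concept names, and the idea of letting a quantified variable choose between two individuals. Our cones adapt the generalized Mycielski construction, see~\cite{Tar}. Contractibility of loops was used to prove the undecidability of distributed tasks in~\cite{GK,HR}, and undecidability of locally computable labelings of grids goes back to~\cite{NS}.

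\section{Preliminaries}

\subsection*{Description Logic}

We use the standard syntax and semantics of \ALC{} and of its extension \ALCI{} with inverse roles~\cite{BHLS}. An \emph{ontology} is a finite set of concept inclusions. An \emph{ABox} $\A$ is a finite non-empty set of assertions $A(a)$ and $r(a,b)$, with $A$ a concept name and $r$ a role name, and $\ind(\A)$ is its set of individuals. As in~\cite{FGL}, individual names denote themselves. Homomorphisms from ABoxes to interpretations preserve all assertions, but need not be the identity on individuals.

An \emph{$\Lg$-terminology} $\T$ is a finite set of definitions $A\equiv C$, with $A$ a concept name and $C$ an $\Lg$-concept, in which no name is defined twice and no name depends on itself, directly or indirectly. Terminologies are thus always acyclic. Concept names without a definition are \emph{primitive}. By unfolding, every defined name is equivalent to a concept over primitive names. Hence \emph{every interpretation of the role names and primitive concept names extends uniquely to a model of $\T$}. Admitting partial definitions $A\sqsubseteq C$ would change nothing, as they can be replaced with $A\equiv A'\sqcap C$ for a fresh $A'$.

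In an \emph{FO-terminology}, the right-hand sides are first-order formulas with one free variable that may use concept names, role names, and equality, but no individual names. By the standard translation, this covers terminologies in \ALC, \ALCI, and their extensions with number restrictions.

The following is a property of the interpretations $\I_{\A,h,\Lg}$ of~\cite{FGL}.

\begin{lemma}\label{lem:unravel}
Let $\I$ be a model of an \ALCI-ontology $\On$ and $h$ a homomorphism from an ABox $\A$ to $\I$. Then $\A$ and $\On$ have a common model in which every $a\in\ind(\A)$ satisfies the same concept names as $h(a)$ does in $\I$, and in which the role edges between individuals of $\A$ are exactly those asserted in $\A$.
\end{lemma}
\begin{proof}
Start with the role assertions of $\A$ and identify each individual $a$ with the root of its own copy of the \ALCI-unraveling of $\I$ at $h(a)$. The natural map to $\I$ is an \ALCI-bisimulation.
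\end{proof}

\subsection*{Queries}

A \emph{CQ} is an existentially closed conjunction of atoms $A(t)$ and $r(t,t')$ whose arguments are variables or individuals. A \emph{UCQ} is a disjunction of CQs. A CQ is \emph{full} if it has no variables, and an \emph{AQ} is a CQ $A(a)$. We write $\exists r.\top(a)$ for $\exists x\,r(a,x)$ and $\exists r.A(a)$ for $\exists x\,(r(a,x)\wedge A(x))$. AQs and queries of these two forms are called \emph{one-step CQs}. We write $\A\cup\On\models q$ if $q$ is true in all models of $\A$ and $\On$.

\subsection*{ABox Examples and the Fitting Problem}

An \emph{ABox-$\mathcal Q$ example} is a pair $(\A,q)$, where $q$ belongs to the query language $\mathcal Q$ and uses only individuals from $\A$. A \emph{collection} $E=(E^+,E^-)$ consists of finite sets of positive and negative examples, and $\|E\|$ is its size. An ontology or terminology $\On$ \emph{fits} $E$ if $\A\cup\On\models q$ holds for every $(\A,q)\in E^+$ and for no $(\A,q)\in E^-$. It may use symbols that do not occur in $E$. The problem \emph{$(\Lg,\mathcal Q)$-terminology fitting} is to decide whether some $\Lg$-terminology fits a given collection of ABox-$\mathcal Q$ examples. Renaming individuals does not affect fitting, so we assume that distinct negative examples share none.

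In \emph{consistency-based fitting}, the examples are ABoxes, and the positive ones must be consistent with $\On$ while the negative ones must not. For \ALC{} and \ALCI, this is a special case of fitting with full CQs, with the labels swapped. Indeed, if $u(a,a)\notin\A$, then by Lemma~\ref{lem:unravel} we have $\A\cup\On\models u(a,a)$ exactly if $\A$ is inconsistent with $\On$.

\section{Atomic Queries and Full CQs}\label{sec:full}

We begin with the decidable cases. Let $\Lg\in\{\ALC,\ALCI\}$ and let $E$ be a collection of ABox-FullCQ examples. We use $\Sigma_C$ and $\Sigma_R$ for the sets of concept and role names in $E$, and $\A^-$ for the union of the ABoxes in $E^-$.

An interpretation $\I$ is \emph{closed} if, whenever $(\A,q)\in E^+$ and $h$ is a homomorphism from $\A$ to $\I$, all role atoms of $q$ are in $\A$ and $h(a)\in Q^\I$ for all concept atoms $Q(a)$ of $q$. By Lemma~\ref{lem:unravel}, an \ALCI-ontology fits the positive examples if and only if all of its models are closed.

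A terminology has a model on every role structure, including one that passes gradually from $\A^-$ to a point with loops for all roles. It turns out that these are the only structures that matter.

For $k\geq1$, the \emph{$\Lg$-cone} $\K_k$ has the domain $\{*\}\cup(\ind(\A^-)\times\{1,\dots,k\})$. We set $\lev(*)=0$ and $\lev(a,i)=i$. For $r\in\Sigma_R$, there is an $r$-edge from $x$ to $y$ exactly if
\begin{itemize}
\item $\lev(x)\leq\lev(y)+1$ and, in case $\Lg=\ALCI$, also $\lev(y)\leq\lev(x)+1$;
\item if $x=(a,i)$ and $y=(b,j)$, then $r(a,b)\in\A^-$.
\end{itemize}

\begin{definition}\label{def:compl}
An \emph{$\Lg$-cone completion of height $k$} is an extension $\J$ of $\K_k$ that interprets the names in $\Sigma_C$ such that
\begin{enumerate}
\item[(a)] $\J$ is closed;
\item[(b)] $(a,k)\in Q^\J$ for all $Q(a)\in\A^-$;
\item[(c)] for every $(\A,q)\in E^-$, the query $q$ has a role atom that is not in $\A$ or a concept atom $Q(a)$ with $(a,k)\notin Q^\J$.
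\end{enumerate}
\end{definition}

Let $n$ be the maximum number of individuals in a positive example ($0$ if there is none), let $\nu=|\Sigma_C|\cdot|\ind(\A^-)|$, and put $k_E=(2\nu+1)(n+1)$.

\begin{theorem}\label{thm:char}
Let $E$ be a collection of ABox-FullCQ examples and $\Lg\in\{\ALC,\ALCI\}$. The following are equivalent:
\begin{enumerate}
\item some $\Lg$-terminology fits $E$;
\item there is an $\Lg$-cone completion for $E$;
\item there is an $\Lg$-cone completion for $E$ of height $k_E$.
\end{enumerate}
If they hold, then some $\Lg$-terminology of size polynomial in $\|E\|$ fits $E$.
\end{theorem}

A direct pumping argument would bound the height only exponentially. We instead intersect a completion with shifted copies of itself. Its levels then first lose and afterwards gain concept names, and so they change only polynomially often.

\begin{example}
Let $E^+$ contain $(\{r(a,b),Q(b)\},Q(a))$, and let $E^-$ contain $(\{Q(c)\},X(c))$ and $(\{r(d,d)\},Q(d))$. The ontology $\{\exists r.Q\sqsubseteq Q\}$ fits, and so does the \ALCI-terminology $\{Q\equiv\neg\exists r^-.\top\}$. No \ALC-terminology fits, since in an \ALC-cone closedness propagates $Q$ from $(c,k)$ to $*$ and on to $(d,1),\dots,(d,k)$. If we add $r(c,c)$ to the first negative example, then the ontology still fits, but no \ALCI-terminology does: now $Q$ reaches $*$ via $(c,k),\dots,(c,1)$.
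\end{example}

\begin{theorem}\label{thm:conp}
Let $\Lg\in\{\ALC,\ALCI\}$. The existence of a fitting $\Lg$-terminology is \textsc{coNP}-complete for consistency-based fitting, for AQs, and for full CQs.
\end{theorem}
\begin{proof}
For the upper bound we adapt the refutation candidates of~\cite{FGL}. Start with $\K_{k_E}$ and the labels required by~(b). A \emph{step} picks $(\A,q)\in E^+$, a homomorphism $h$ from $\A$ to the current interpretation, and an atom $Q(a)$ of $q$, and adds $h(a)$ to $Q$. An interpretation \emph{fails} if it violates~(c) or admits a homomorphism from $\A$ for some $(\A,q)\in E^+$ such that $q$ has a role atom outside $\A$.

A completion of height $k_E$ contains every label added by steps, and failure persists when labels are added. Conversely, if exhaustive application of steps does not lead to failure, then it yields a completion. Thus no terminology fits if and only if some sequence of steps leads to failure. Only polynomially many labels can be added, so such a sequence can be guessed together with all homomorphisms involved.

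For the lower bound, represent a non-empty undirected graph $G$ by the ABox $\A_G$ with $r$-edges in both directions and $B(x)$ for all vertices $x$. Let $\triangle$ be a triangle. Use the positive example $(\A_G,Q(a))$ and the negative example $(\A_\triangle,Q(b))$, for arbitrary vertices $a$ and $b$. If $G$ is 3-colorable, then (a) and~(b) force $Q$ at $(b,k)$, violating~(c). Otherwise, we get a completion of height~1 by making $B$ true exactly on level~1 and $Q$ nowhere. For consistency-based fitting, use the queries $u(a,a)$ and $u(b,b)$ instead. A 3-coloring then directly violates~(a).
\end{proof}

\section{CQs and UCQs}\label{sec:cq}

We now show that a single quantified variable destroys decidability.

\begin{theorem}\label{thm:main}
Let $\Lg$ be a concept language that contains \ALC{} and whose terminologies can be expressed as FO-terminologies. Then $(\Lg,\mathrm{CQ})$-terminology fitting is undecidable. This is true even for collections that have no negative examples and use only one-step CQs, ABoxes with at most two individuals, and six role names.

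For $\Lg\in\{\ALC,\ALCI\}$ and $\mathcal Q\in\{\mathrm{CQ},\mathrm{UCQ}\}$, the problem $(\Lg,\mathcal Q)$-terminology fitting is r.e.-complete.
\end{theorem}

\subsection{The Filling Problem}

A \emph{framed graph} is a tuple $G=(V,\sim,L_1,L_2,R_1,R_2)$, where $V$ is a finite non-empty set, $\sim$ is a reflexive and symmetric relation on $V$, and $L_t,R_t\subseteq V$. For a point $p=(p_1,p_2)$, let $|p|=\max(|p_1|,|p_2|)$. Points $p,p'\in\mathbb N^2$ are \emph{neighbors} if $|p-p'|\leq1$. In particular, every point is its own neighbor.

\begin{definition}
A \emph{filling} of $G$ of size $n\geq1$ is a map $f:\{0,\dots,n\}^2\to V$ such that for all $p,p'$ and $t\in\{1,2\}$:
\begin{enumerate}
\item[(F1)] $f(p)\sim f(p')$ if $p$ and $p'$ are neighbors;
\item[(F2)] $f(p)\in L_t$ if $p_t=0$;
\item[(F3)] $f(p)\in R_t$ if $p_t=n$.
\end{enumerate}
\end{definition}

Fillings are discrete contractions of loops. The next lemma is therefore a form of the Novikov--Boone theorem.

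\begin{lemma}\label{lem:fill}
It is r.e.-hard to decide whether a framed graph has a filling.
\end{lemma}

\subsection{The Reduction}

Given a framed graph $G$, we construct a collection $E_G$ of positive examples. It uses role names $e,s,m,w_0,w_1,w_2$ and concept names $H$, $P_v$, $U_t$, and $N_{t,i}$. Throughout, $v,v'$ range over $V$, $t$ over $\{1,2\}$, and $i,j$ over $\mathbb Z_3$.

The examples are best read with the following role structure in mind, which we call the \emph{quadrant}. It has a \emph{cell} $c_p$ and a \emph{helper} $\hat c_p$ for every $p\in\mathbb N^2$, and exactly the following edges:
\begin{itemize}
\item an $e$-edge and an $s$-edge from $c_p$ to $c_{p'}$, for all neighbors $p,p'$;
\item an $e$-edge and an $s$-edge from $\hat c_p$ to each of $\hat c_p$ and $c_p$;
\item an $e$-edge from $c_p$ to $\hat c_p$;
\item an $m$-loop at every cell, and a $w_t$-loop at $c_p$ if $p_t=0$;
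\item loops for $w_0$, $w_1$, and $w_2$ at every helper.
\end{itemize}
We refer to the instances of $W_t:=\exists m.\top\sqcap\exists w_t.\top$ as \emph{wall $t$}. In the quadrant, these are the cells $c_p$ with $p_t=0$. Let
\[
\mathcal B=\{e(a,b),\ e(b,a),\ s(a,a),\ s(a,b)\}.
\]

The first examples make sure that every cell is labeled with some $P_v$. Each $P_v$ has to hold at a cell or at its helper, and the helper cannot take all of them:
\begin{align}
&\bigl(\mathcal B\cup\{w_0(a,a),w_1(a,a),w_2(a,a),m(b,b)\},\ \exists s.P_v(a)\bigr) \tag{E1}\\
&\bigl(\{P_v(a)\mid v\in V\},\ \exists m.\top(a)\bigr). \tag{E2}
\end{align}

Next, we express (F1) and (F2). A violation makes $H$ true at a cell, which (E3) forbids:
\begin{align}
&\bigl(\{H(a)\},\ \exists w_0.\top(a)\bigr) \tag{E3}\\
&\bigl(\mathcal B\cup\{P_v(a),P_{v'}(b)\},\ \exists s.H(a)\bigr) &&\text{if } v\not\sim v' \tag{E4}\\
&\bigl(\{P_v(a),m(a,a),w_t(a,a)\},\ H(a)\bigr) &&\text{if } v\notin L_t. \tag{E5}
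\end{align}

For (F3), a label outside $R_t$ should occur only near wall $t$, although we cannot say in advance how near. We let such a label start a countdown modulo~3 along $e$-edges, and we permit two counter values to coincide only on the wall:
\begin{align}
&\bigl(\{P_v(a),m(a,a),e(a,a)\},\ \exists e.U_t(a)\bigr) &&\text{if } v\notin R_t \tag{E6}\\
&\bigl(\{U_t(a)\},\ \exists e.N_{t,0}(a)\bigr) \tag{E7}\\
&\bigl(\{N_{t,i}(a),e(a,a)\},\ \exists e.N_{t,i-1}(a)\bigr) \tag{E8}\\
&\bigl(\{N_{t,i}(a),N_{t,j}(a)\},\ \exists r.\top(a)\bigr) &&\text{if } i\neq j,\ r\in\{m,w_t\}. \tag{E9}
\end{align}
A terminology cannot distinguish large distances from the wall. We will see that it therefore cannot sustain a countdown far away from it.

A fitting terminology must also comply with these examples in structures that look nothing like the quadrant. There, an element may be both a cell and a helper, and a helper may serve many cells. This is why (E4) and (E5) derive $H$ rather than an inconsistency. It also means that the choice in (E1) can be made only approximately: a cell must accept the labels of all neighboring positions. We absorb this error by stretching the filling by a factor of three.

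\begin{lemma}\label{lem:red}
For every framed graph $G$, the following are equivalent:
\begin{enumerate}
\item $G$ has a filling;
\item some \ALC-terminology fits $E_G$ and is consistent with every ABox in $E_G$;
\item some FO-terminology fits $E_G$.
\end{enumerate}
If an FO-terminology of size $\ell$ fits $E_G$, then $G$ has a filling of size $7^\ell+3$.
\end{lemma}

Lemmas~\ref{lem:fill} and~\ref{lem:red} give the lower bounds in Theorem~\ref{thm:main}. By Point~2, these remain true if the terminology is required to be consistent with the positive examples. For the upper bound, enumerate all terminologies and test each of them, using that UCQ entailment in \ALCI{} is decidable~\cite{GHLS}.

The polynomial size bound of Theorem~\ref{thm:char} fails as badly as it can.

\begin{corollary}
For every computable function $g$, there is a collection $E$ of the form described in Theorem~\ref{thm:main} such that some \ALC-terminology fits $E$, but every fitting FO-terminology has size greater than $g(\|E\|)$.
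\end{corollary}
\begin{proof}
Otherwise, by Lemma~\ref{lem:red}, every framed graph $G$ with a filling would have one of size at most $7^{g(\|E_G\|)}+3$. This contradicts Lemma~\ref{lem:fill}.
\end{proof}

\section{Conclusion}

For \ALC{} and \ALCI, the fitting algorithms of~\cite{FGL} have counterparts for acyclic terminologies, of the same complexity, as long as the queries are full CQs. With one quantified variable, no such counterpart exists. Our reduction uses negation in the fitting terminology and cycles of length one and two in the ABoxes. It thus leaves open the fitting of acyclic $\mathcal{EL}$-terminologies, and the case of CQ examples with tree-shaped ABoxes.

\begin{thebibliography}{99}
\bibitem{BHLS} F.~Baader, I.~Horrocks, C.~Lutz, and U.~Sattler. \emph{An Introduction to Description Logic}. Cambridge University Press, 2017.
\bibitem{BN} F.~Baader and P.~Narendran. Unification of concept terms in description logics. \emph{J. Symb. Comput.} 31(3), 2001.
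\bibitem{FGL} M.~Funk, M.~Grosser, and C.~Lutz. Fitting description logic ontologies to ABox and query examples. In \emph{Proc. KR}, 2025.
\bibitem{GK} E.~Gafni and E.~Koutsoupias. Three-processor tasks are undecidable. \emph{SIAM J. Comput.} 28(3), 1999.
\bibitem{Gai} H.~Gaifman. On local and non-local properties. In \emph{Proc. Herbrand Symposium, Logic Colloquium '81}, 1982.
\bibitem{GHLS} B.~Glimm, I.~Horrocks, C.~Lutz, and U.~Sattler. Conjunctive query answering for the description logic $\mathcal{SHIQ}$. \emph{J. Artif. Intell. Res.} 31, 2008.
\bibitem{GL} M.~Grosser and C.~Lutz. Fitting Horn DL ontologies to ABox and query examples: A tale of simulation quantifiers and finite models. arXiv:2604.26976, 2026.
\bibitem{HR} M.~Herlihy and S.~Rajsbaum. The decidability of distributed decision tasks. In \emph{Proc. STOC}, 1997.
\bibitem{HJLR} S.~Hosemann, J.~C. Jung, C.~Lutz, and S.~Rudolph. Fitting ontologies and constraints to relational structures. In \emph{Proc. KR}, 2025.
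\bibitem{NS} M.~Naor and L.~Stockmeyer. What can be computed locally? \emph{SIAM J. Comput.} 24(6), 1995.
\bibitem{Paw} P.~Pawlowski. Unification for modal logic K is undecidable. A short note. arXiv:2612.01898, 2026.
\bibitem{Rot} J.~J. Rotman. \emph{An Introduction to the Theory of Groups}, 4th edition. Springer, 1995.
\bibitem{Tar} C.~Tardif. Fractional chromatic numbers of cones over graphs. \emph{J. Graph Theory} 38(2), 2001.
\bibitem{WZ} F.~Wolter and M.~Zakharyaschev. Undecidability of the unification and admissibility problems for modal and description logics. \emph{ACM Trans. Comput. Log.} 9(4), 2008.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:full}}

Let $\pi$ be a map from a role structure to an interpretation $\J$ that preserves all $\Sigma_R$-edges. The \emph{pullback} of $\J$ along $\pi$ interprets each $Q\in\Sigma_C$ as $\pi^{-1}(Q^\J)$. Composing homomorphisms with $\pi$ shows that pullbacks of closed interpretations are closed. Also, given several closed interpretations with the same role structure, intersecting the extensions of each concept name gives a closed interpretation.

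\begin{proof}[Proof of Theorem~\ref{thm:char}]
``$1\Rightarrow2$''. Let $\T$ fit $E$. For each $(\A,q)\in E^-$, choose a model of $\A$ and $\T$ in which $q$ is false, and let $\I$ be their disjoint union (empty if $E^-=\emptyset$). Let $k\geq1$ exceed the role depth of all unfolded definitions in $\T$.

Form an interpretation $\I'$ with domain $\{*\}\cup(\Delta^\I\times\{1,\dots,k\})$. Its edges are defined like those of $\K_k$, but for all role names and with the edges of $\I$ in place of the role assertions of $\A^-$. A primitive concept name is false at $*$, and it holds at $(d,i)$ if and only if it holds at $d$ in $\I$. Interpret the defined names so that $\I'$ is a model of $\T$. Since $\T$ fits $E$, the interpretation $\I'$ is closed.

For every $\Lg$-concept $C$ over primitive names whose role depth is less than $i$,
\[
(d,i)\in C^{\I'}\quad\text{if and only if}\quad d\in C^\I.
\]
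This follows by induction on $C$. The only interesting case is $C=\exists r.D$, with $r$ a role of $\Lg$, and then $i\geq2$. Every $r$-successor of $(d,i)$ has the form $(d',j)$ with $(d,d')\in r^\I$ and $j\geq i-1$. Conversely, $(d',i)$ is an $r$-successor of $(d,i)$ whenever $(d,d')\in r^\I$. The induction hypothesis applies to $D$ at all these elements.

Hence $(d,k)$ satisfies the same concept names as $d$. The pullback of $\I'$ along the inclusion of $\K_k$ thus satisfies (a), (b), and~(c).

\medskip
``$2\Rightarrow3$''. Let $\J$ be a completion of height $k$. We read $(a,0)$ as $*$ and call
\[
\lambda_i=\{(Q,a)\in\Sigma_C\times\ind(\A^-)\mid(a,i)\in Q^\J\}
\]
the \emph{$i$-th row} of $\J$. Consider a map $\theta:\{0,\dots,k'\}\to\{0,\dots,k\}$ with $\theta(0)=0$, $\theta(k')=k$, and $\theta(i+1)-\theta(i)\in\{0,1\}$. Sending $(a,i)$ to $(a,\theta(i))$ and $*$ to $*$ gives an edge-preserving map from $\K_{k'}$ to $\K_k$, and the pullback of $\J$ is a completion with the same top row. In particular, the height can always be increased. It is thus enough to find a completion of height at most $k_E$.

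For $0\leq z\leq k$, define $\theta_z$ on $\{0,\dots,2k\}$ by $\theta_z(i)=\min(\max(i-z,0),k)$. The intersection of the $k+1$ pullbacks is a completion of height $2k$. Its rows are
\[
\mu_i=\bigcap_{j=0}^{i}\lambda_j\quad(0\leq i\leq k),
\qquad
\mu_i=\bigcap_{j=i-k}^{k}\lambda_j\quad(k\leq i\leq2k).
\]
They decrease up to index $k$ and increase afterwards. Each has at most $\nu$ elements, so $\mu_1,\dots,\mu_{2k}$ consists of at most $2\nu+1$ runs of equal rows.

It remains to shorten each run to length at most $n+1$. Suppose that a completion $\J_1$ has equal rows at the levels $i,\dots,i+n+1$, with $i\geq1$. Let $\J_2$ be obtained by deleting one of these rows and lowering the height by one. The top row is unchanged, so (b) and~(c) still hold.

To verify (a), let $h$ be a homomorphism to $\J_2$ from the ABox of a positive example. Its image misses some level $l\in\{i,\dots,i+n\}$. Define a map $h'$ to $\J_1$ by raising all values of $h$ above level $l$ by one level. Then $h(a)$ and $h'(a)$ satisfy the same concept names, for every individual $a$. Edges with both ends on the same side of level $l$ are preserved. An edge with ends on different sides spans at least two levels. This is possible only if $\Lg=\ALC$ and the edge leads from the lower to the higher level, and then it is preserved as well. Thus $h'$ is a homomorphism, and closedness of $\J_1$ for $h'$ gives closedness of $\J_2$ for $h$.

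\medskip
``$3\Rightarrow1$''. Let $\J$ be a completion of height $k=k_E$. Take a fresh primitive name $Z_a$ for every $a\in\ind(\A^-)$, and let $C_a$ be the conjunction of $Z_a$ and all $\neg Z_b$ with $b\neq a$. For $r\in\Sigma_R$, let $C_{a,r}$ be the disjunction of all $C_b$ with $r(a,b)\in\A^-$. The terminology $\T$ defines fresh names $S_1,\dots,S_k$:
\begin{itemize}
\item $S_1$ is the disjunction, over all $a$, of the conjunction of $C_a$ and all $\forall r.C_{a,r}$ with $r\in\Sigma_R$;
\item $S_{i+1}$ is the conjunction of $S_i$ and all $\forall r.S_i$, where $r$ ranges over $\Sigma_R$ and, if $\Lg=\ALCI$, also over the inverses.
\end{itemize}
In any model $\I$ of these definitions, set $\pi(d)=*$ if $d\notin S_1^\I$. Otherwise set $\pi(d)=(a,i)$, where $a$ is the unique individual with $d\in C_a^\I$ and $i\leq k$ is maximal with $d\in S_i^\I$. Then $\pi$ maps $\Sigma_R$-edges to edges of $\K_k$. The definitions of the $S_{i+1}$ ensure the condition on levels, and that of $S_1$ ensures the condition on individuals.

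For each element $x$ of $\K_k$, the property $\pi(d)=x$ is a Boolean combination of the $C_a$ and $S_i$. We complete $\T$ by defining each $Q\in\Sigma_C$ as the disjunction of these properties for $x\in Q^\J$. Clearly $\T$ is acyclic and of polynomial size.

On $\Sigma_C$, every model of $\T$ is the pullback of $\J$ along $\pi$, and is thus closed. Hence $\T$ fits the positive examples. If there are negative examples, consider the model of $\T$ with domain $\ind(\A^-)$, the role edges of $\A^-$, and each $Z_a$ interpreted as $\{a\}$. Here $\pi(a)=(a,k)$ for all $a$. By~(b) it is a model of $\A^-$, and by~(c) it falsifies the query of every negative example.
\end{proof}

\section{Proofs for Section~\ref{sec:cq}}

We use two classical results.
\begin{itemize}
\item (Novikov--Boone, see~\cite[Chapter~12]{Rot}.) Given a finite group presentation and a word $\omega$, it is r.e.-hard to decide whether $\omega=1$ in the presented group.
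\item (Gaifman~\cite{Gai}.) Let $\varphi(x)$ be a relational first-order formula of quantifier rank at most $\ell$, and let $d,d'$ be elements of the same structure. If an isomorphism between the neighborhoods of $d$ and $d'$ of radius $7^\ell$ takes $d$ to $d'$, then $\varphi$ holds at $d$ if and only if it holds at $d'$. Here, distance is measured along edges in either direction.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:fill}]
Given a presentation and a word $\omega$, add a generator $z$ and the relator $z^{-1}\omega$. Form the presentation complex, which has one vertex, a loop for each generator, and a disk for each relator. Its fundamental group is the presented group. The loop for $z$ is an embedded circle $S$, and it is null-homotopic if and only if $\omega=1$.

Compute a triangulation in which $S$ is a subcomplex, and let $X$ be its barycentric subdivision. Then $X$ has dimension two. As in every barycentric subdivision, pairwise adjacent vertices span a simplex. Moreover, $S$ is a cycle without chords that has at least six vertices.

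Let $V$ be the vertex set of $X$, and let $v\sim v'$ if $v$ and $v'$ are equal or adjacent. Cut $S$ at four distinct vertices into four closed arcs, and let $L_1,L_2,R_1,R_2$ be their vertex sets in cyclic order. Consecutive arcs share exactly one vertex, and every edge of $X$ between two vertices of an arc belongs to that arc. We show that this framed graph has a filling if and only if $S$ is null-homotopic in $X$.

Let $f$ be a filling of size $n$. Triangulate $[0,n]^2$ by cutting each unit square along a diagonal. By (F1), $f$ extends to a simplicial map to $X$. By (F2) and (F3), it maps the four sides into the four arcs, and each corner to the common endpoint of the two arcs concerned. As arcs are contractible, the image of the boundary is homotopic to a single traversal of $S$. Hence $S$ is null-homotopic.

Conversely, if $S$ is null-homotopic, then there is a continuous map $\Phi:[0,1]^2\to X$ that takes the sides $x_t=0$ and $x_t=1$ to the arcs on $L_t$ and $R_t$, respectively. Let $\beta_v(x)$ be the barycentric coordinate of $\Phi(x)$ at the vertex $v$. By uniform continuity, there is an $n$ such that $|\beta_v(x)-\beta_v(x')|<1/3$ for all $v$ whenever $|x-x'|\leq1/n$. Since $X$ has dimension two, we can choose for each $p\in\{0,\dots,n\}^2$ a vertex $f(p)$ with $\beta_{f(p)}(p/n)\geq1/3$.

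If $p$ and $p'$ are neighbors, then $\Phi(p'/n)$ has positive coordinates at both $f(p)$ and $f(p')$. These vertices thus lie in a common simplex, which gives (F1). A point on an arc has positive coordinates only at vertices of that arc, which gives (F2) and (F3).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:red}]
``$1\Rightarrow2$''. Let $f$ be a filling of size $n$. Put $K=3n+2$ and define $F:\{0,\dots,K\}^2\to V$ by
\[
F(p)=f(\lfloor p_1/3\rfloor,\lfloor p_2/3\rfloor).
\]
Then $F(p)\sim F(p')$ whenever $|p-p'|\leq3$. Moreover, $F(p)\in L_t$ if $p_t\leq2$, and $F(p)\in R_t$ if $p_t\geq K-2$.

For an element $d$ of any interpretation, let $\delta_t(d)$ be the length of a shortest directed $e$-path from $d$ to an instance of $W_t$. If there is no such path of length less than $K$, let $\delta_t(d)=K$. Put $\pos(d)=(\delta_1(d),\delta_2(d))$.

For $l<K$, the property $\delta_t(d)\leq l$ is expressed by the \ALC-concept $D_{t,l}$, where $D_{t,0}=W_t$ and $D_{t,l+1}=W_t\sqcup\exists e.D_{t,l}$. Every condition on $\pos(d)$ is therefore expressed by an \ALC-concept without concept names. Hence there is an \ALC-terminology $\T$ with the following definitions:
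\begin{itemize}
\item $H\equiv\exists w_0.\top\sqcap\exists w_1.\top\sqcap\exists w_2.\top$;
\item $P_v$ holds at $d$ exactly if at least one of the following is true:
\begin{enumerate}
\item[(P1)] $d$ satisfies $H$ and $F(\pos(d))\neq v$;
\item[(P2)] $d$ satisfies $\exists m.\top$ and $F(p)=v$ for some neighbor $p\in\{0,\dots,K\}^2$ of $\pos(d)$;
\end{enumerate}
\item $N_{t,i}$ holds at $d$ exactly if $\delta_t(d)=0$, or $\delta_t(d)<K$ and $\delta_t(d)\equiv i\pmod3$;
\item $U_t\equiv\exists e.N_{t,0}$.
\end{itemize}

We verify each example in an arbitrary model of $\T$ and its ABox. If the ABox contains $\mathcal B$, then there are $e$-edges in both directions between $a$ and $b$, and so $\pos(a)$ and $\pos(b)$ are neighbors.
\begin{itemize}
\item[(E1)] Here $a$ satisfies $H$ and $b$ satisfies $\exists m.\top$. If $F(\pos(a))\neq v$, then $P_v$ holds at $a$ by (P1). Otherwise it holds at $b$ by (P2). Both are $s$-successors of $a$.
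\item[(E2)] For $v=F(\pos(a))$, the name $P_v$ can hold at $a$ only by (P2). So $a$ has an $m$-successor.
\item[(E3)] This is immediate from the definition of $H$.
\item[(E4)] Suppose that neither $a$ nor $b$ satisfies $H$. Then (P2) applies to both, so $v=F(p)$ and $v'=F(p')$ for some $p,p'$ with $|p-p'|\leq3$. This contradicts $v\not\sim v'$.
\item[(E5)] Here $\delta_t(a)=0$, so (P2) would imply $v\in L_t$. Thus (P1) applies and $a$ satisfies $H$.
\item[(E6)] We first show that $\delta_t(a)<K$. If (P1) applies, then $a$ satisfies $H$ and $\exists m.\top$, and hence $\delta_t(a)=0$. If (P2) applies, then $\delta_t(a)=K$ would imply $v\in R_t$. Now let $l\in\{0,1,2\}$ be the remainder of $\delta_t(a)$ modulo~3. Follow the $e$-loop at $a$ exactly $2-l$ times, and then take $l$ steps along a shortest path to $W_t$. This $e$-path of length two ends in an instance of $N_{t,0}$.
\item[(E7)] This is immediate from the definition of $U_t$.
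\item[(E8)] If $\delta_t(a)=0$, then $a$ itself satisfies $N_{t,i-1}$, and it has an $e$-loop. Otherwise, take the next element on a shortest path to $W_t$.
\item[(E9)] Two distinct names $N_{t,i}$ and $N_{t,j}$ hold at $a$ only if $\delta_t(a)=0$, that is, only if $a$ satisfies $W_t$.
\end{itemize}
Thus $\T$ fits $E_G$. For consistency, take the model of $\T$ on $\{a,b\}$ in which all six roles are the full relation. Both elements satisfy $H$ and have position $(0,0)$. They satisfy every $N_{t,i}$ and $U_t$, and (P1) and (P2) together give every $P_v$. This is therefore a model of all ABoxes in $E_G$.

\medskip
``$2\Rightarrow3$'' is trivial.

\medskip
``$3\Rightarrow1$''. Let $\T$ be an FO-terminology of size $\ell$ that fits $E_G$. Take the quadrant, let all further role names and all primitive concept names be empty, and extend the result to a model $\I$ of $\T$.

Suppose that $(\A,q)$ is an example and $h$ is an injective homomorphism from $\A$ to $\I$. Since $\T$ mentions no individuals, renaming elements turns $\I$ into a model of $\A$ and $\T$. So $q$ holds in $\I$ at $h(a)$. We apply the examples only in this way.

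We say that $c_p$ and $\hat c_p$ lie \emph{at} $p$. Put $k=7^\ell+1$.

\smallskip\noindent
\textbf{Claim 1.} If $\min(p_t,k)=\min(p'_t,k)$ for both $t$, then $c_p$ and $c_{p'}$ satisfy the same concept names, and so do $\hat c_p$ and $\hat c_{p'}$.

\smallskip
An edge changes each coordinate by at most one. If $p_t\neq p'_t$, then both values are at least $k$, so the neighborhoods of radius $7^\ell$ contain no element whose $t$-th coordinate is $0$. Translation by $p'-p$ is thus an isomorphism between these neighborhoods. The unfolded definitions have quantifier rank at most $\ell$, and the claim follows from Gaifman's theorem.

\smallskip\noindent
\textbf{Claim 2.} No element at a point $p$ with $p_t\geq k$ satisfies any of the names $N_{t,i}$.

\smallskip
By symmetry, let $t=1$. For $p_1\geq k$, assign to $c_p$ the \emph{class} $(c,\min(p_2,k))$ and to $\hat c_p$ the class $(\hat c,\min(p_2,k))$. By Claim~1, the class of an element determines the concept names it satisfies. Join $(c,y)$ to $(c,y+1)$ for $y<k$, and $(c,y)$ to $(\hat c,y)$ for $y\leq k$. This makes the set of classes a finite tree.

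Suppose that a class satisfies $N_{1,i}$. It has a member whose first coordinate is $k+1$. That member has an $e$-loop, so by (E8) it has an $e$-successor that satisfies $N_{1,i-1}$. The successor has first coordinate at least $k$, and its class is equal or adjacent to the one we started from. Repeating the argument gives an infinite sequence of classes $\kappa_0,\kappa_1,\dots$ in which consecutive classes are equal or adjacent and $\kappa_l$ satisfies $N_{1,i-l}$.

A walk in a tree that never pauses and never immediately turns back is a simple path. As the tree is finite, there is thus an $l$ with $\kappa_{l+1}=\kappa_l$ or $\kappa_{l+2}=\kappa_l$. In both cases, $\kappa_l$ satisfies two distinct names $N_{1,j}$. By (E9), its members lie on wall~1. But their first coordinate is at least $k\geq1$, a contradiction. This proves Claim~2.

\smallskip
We now read off a filling of size $n=k+2=7^\ell+3$. Let $p\in\{0,\dots,n\}^2$. The helper $\hat c_p$ has no $m$-successor, so by (E2) some $P_v$ is false at $\hat c_p$. Apply (E1) with $a\mapsto\hat c_p$ and $b\mapsto c_p$. These two elements are the only $s$-successors of $\hat c_p$, so $P_v$ holds at $c_p$. Set $f(p)=v$.

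By (E3), no cell satisfies $H$, and all $s$-successors of cells are cells. For distinct neighbors $p,p'$, applying (E4) with $a\mapsto c_p$ and $b\mapsto c_{p'}$ thus shows that $f(p)\sim f(p')$. Together with reflexivity of $\sim$, this is (F1). Likewise, (E5) gives (F2). Finally, suppose that $p_t=n$ and $f(p)\notin R_t$. By (E6) and (E7), an $e$-path of length two leads from $c_p$ to an instance of $N_{t,0}$. Its $t$-th coordinate is at least $n-2=k$, contradicting Claim~2. Hence (F3) holds as well.
\end{proof}

\end{document}
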